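# How Fast the Freeze-Tag Makespan Tends to Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric Freeze-Tag Problem (FTP), one awake robot at the origin must wake up $n$ asleep robots in the unit ball of a norm on $\mathbb R^d$. In the plane, Bonichon et al. (DISC'24) showed that the worst-case makespan lies between $3$ and $3+O(n^{-1/2})$. We ask how the excess over $3$ depends on the shape of the ball.

For every norm in every fixed dimension $d\ge2$, and all large $n$, we determine the excess up to a constant factor. It is governed by the probability that two random points of the ball are almost at distance $2$. The worst-case makespan is $3+\Theta(n^{-2/3})$ in $(\mathbb R^2,l_2)$, $3+\Theta(n^{-1/3})$ in $(\mathbb R^3,l_2)$, and $3+\Theta(n^{-1/4})$ in $(\mathbb R^3,l_1)$. For $l_p$ norms there is a phase transition at $p=4$. Robots on the boundary always attain the worst order. So for large $n$, the boundary conjecture of Alipour et al. (AAMAS'25) holds up to a constant factor in the excess.

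We also show that $n$ equally spaced robots on the Euclidean unit circle have makespan $3+(\alpha+o(1))(2\pi/n)^{2/3}$, where $-\alpha=-1.0187\ldots$ is the largest zero of the derivative of the Airy function. For every large $n$, this is not the worst instance.

## 1 Introduction

The Freeze-Tag Problem is due to Arkin et al. [4]. One robot is awake and $n$ are asleep. Awake robots move at unit speed, and a sleeping robot wakes up when an awake one reaches it. The makespan of an instance is the least time in which all robots can be woken. The problem models the activation of a swarm and broadcasting in a network. It is NP-hard even in the Euclidean plane [1].

Let $\eta=\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with unit ball $B$ and unit sphere $S$. The awake robot $p_0$ starts at the origin and the others lie in $B$. As in [5, 6], robots may share a position. This does not affect worst-case values, because the makespan is continuous in the positions.

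A schedule is described by a *wake-up tree* [4], a spanning tree in which the root $p_0$ has one child and every other node has at most two. A robot is woken at a time equal to its weighted depth. We will use the following fact several times: at most $m+1$ edges lead down out of a connected set of $m$ nodes.

Let $\gamma_n(\mathbb R^d,\eta)$ be the largest makespan of $n$ robots in $B$, and let $\beta_n(\mathbb R^d,\eta)$ be the largest makespan of $n$ robots on $S$.

Most earlier work bounds the wake-up ratio $\sup_n\gamma_n$. It equals $5$ in $(\mathbb R^2,l_1)$ [5]. Bounds for $(\mathbb R^2,l_2)$ appear in [2, 3, 7], and bounds for $\mathbb R^3$ in [2, 3]. Less is known about the dependence on $n$. Bonichon, Casteigts, Gavoille and Hanusse [5] proved that $3\le\gamma_n\le3+O(n^{-1/2})$ in the plane. These are still the bounds listed for the Euclidean disk and large $n$ in [6, Table 1].

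Alipour, Baghestani, Mirzaei and Sahraei [3] looked for the worst instances experimentally. They conjectured that $\gamma_n=\beta_n$, formally for the Euclidean disk and informally for other balls. They also found by computer that equal spacing on the circle is not worst for $n=5$ and $n=7$.

Both $\gamma_n$ and $\beta_n$ tend to $3$, so for large $n$ these comparisons concern the excess over $3$. Which property of the ball determines this excess, and how much of it remains when the robots are on the boundary, or equally spaced?

## 2 Our Results

Let $X$ and $Y$ be independent uniform points of $B$. For $t>0$, put
$$P(t)=\Pr\big[\|X-Y\|\ge2-t\big],\qquad \Phi(t)=P(t)/t^{2d}.$$
Roughly, $\Phi(t)$ counts the almost diametral pairs of $B$ at resolution $t$. By Lemma 5, there is a unique $t_n$ with $\Phi(t_n)=n$. Our main result is that $t_n$ is the order of the excess.

**Theorem 1.** *For every $d\ge2$ there are $c,C,n_0>0$, depending only on $d$, such that for every norm $\eta$ on $\mathbb R^d$ and every $n\ge n_0$,*
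$$3+c\,t_n\le\beta_n(\mathbb R^d,\eta)\le\gamma_n(\mathbb R^d,\eta)\le3+C\,t_n .$$

Section 3 contains the proof. In particular, $\gamma_n-3\le(C/c)(\beta_n-3)$ for $n\ge n_0$. We do not decide whether $\gamma_n=\beta_n$ holds exactly, and we give no new bound on $\sup_n\gamma_n$.

Next, we evaluate the rate.

**Theorem 2.** *Fix $d\ge2$ and a norm, let $n\to\infty$, and put $k=n^{1/(d-1)}$. The following hold for both $\gamma_n-3$ and $\beta_n-3$.*

*(a) The excess is $\Omega(k^{-2/3})$. It is $\Theta(k^{-1/2})$ if $B$ has a face of dimension $d-1$, and $o(k^{-1/2})$ otherwise.*

*(b) For the $l_p$ norm, the excess has the following order.*

| $1<p<4$ | $p=4$ | $4<p<\infty$ | $p\in\{1,\infty\}$ |
|---|---|---|---|
| $k^{-2/3}$ | $(\log k/k)^{2/3}$ | $k^{-p/(2p-2)}$ | $k^{-1/2}$ |

We prove this in Section 4. It shows that the planar bound of [5] has the right order exactly when the unit circle of the norm contains a segment.

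Finally, we study leading constants on the Euclidean circle. Let $-\alpha=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$, where $\mathrm{Ai}$ is the Airy function.

**Theorem 3.** *As $n\to\infty$, the makespan of $n$ equally spaced robots on the unit $l_2$-circle is $3+(\alpha+o(1))(2\pi/n)^{2/3}$.*

**Theorem 4.** *As $n\to\infty$, $\ \beta_n(\mathbb R^2,l_2)\ge3+(3\cdot4^{-2/3}-o(1))(2\pi/n)^{2/3}$.*

Both are proved in Section 5. Since $3\cdot4^{-2/3}=1.1905\ldots>\alpha$, the observation of [3] for $n=5,7$ extends to all sufficiently large $n$.

## 3 FTP in $(\mathbb R^d,\eta)$

In this section, constants depend only on $d$. We write $B(x,r)$ for the closed ball of radius $r$ about $x$. A set is *$s$-separated* if its points are at pairwise distance greater than $s$. Every point of a set is within distance $s$ of any maximal $s$-separated subset.

Let $\sigma$ be the distribution of $X/\|X\|$. This direction is independent of $\|X\|$. By the symmetry of $B$, we also have $P(t)=\Pr[\|X+Y\|\ge2-t]$.

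We use Dudley's approximation theorem [8], applied after putting $B$ in John's position [9]. It states that for $0<\delta\le1/4$ there is a polytope with $O(\delta^{-(d-1)/2})$ facets that contains $B$ and is contained in $(1+\delta)B$.

We need two preliminary lemmas.

**Lemma 5.** *The function $\Phi$ is continuous, and $\Phi(at)\ge a^{-(d-1)}\Phi(t)$ for $0<a\le1$ and $t>0$. For $0<t\le1$,*
$$c\,t^{-3(d-1)/2}\le\Phi(t)\le d^2t^{-2(d-1)}.$$
*Hence $t_n$ is well defined, $t_n\le1$, and $c'n^{-2/(3(d-1))}\le t_n\le C'n^{-1/(2(d-1))}$.*

*Proof.* Let $V(z)=\mathrm{vol}\{w:z\pm w\in B\}$, the volume of the Macbeath region at $z$. Substitute $X=z+w$, $Y=z-w$, and $z=(1-r)u$ with $u\in S$. For $t\le2$ this gives
$$P(t)=\kappa\int_S\int_0^{t/2}V((1-r)u)\,(1-r)^{d-1}\,dr\,d\sigma(u),$$
where $\kappa$ does not depend on $t$. For $t\ge2$ we have $P(t)=1$. So $P$ is continuous.

If $(1-r)u\pm w\in B$, then taking convex combinations with $u$ gives $(1-ar)u\pm aw\in B$. Thus $V((1-ar)u)\ge a^dV((1-r)u)$, and so $P(at)\ge a^{d+1}P(t)$ for $t\le2$. It follows that $P(t)/t^{d+1}$ is nonincreasing on $(0,\infty)$, which is the scaling inequality.

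If $\|X+Y\|\ge2-t$, then both points have norm at least $1-t$. Hence $P(t)\le(dt)^2$.

For the lower bound, put $\delta=t/4$ and write Dudley's polytope as $\{x:f_i(x)\le1,\ 1\le i\le N\}$. Then $(1-\delta)\|x\|\le\max_if_i(x)\le\|x\|$. The shell $1-\delta\le\|x\|\le1$ has probability at least $\delta$. It splits into $N$ parts such that $f_i\ge1-2\delta$ on the $i$th part. Two points of the same part satisfy $\|x+y\|\ge2-t$. By Cauchy–Schwarz, $P(t)\ge\delta^2/N\ge c\,t^{(d+3)/2}$.

Finally, $\Phi$ decreases strictly from $\infty$ to $0$, and $\Phi(1)\le1$. The claims about $t_n$ follow. ∎

A bound of the next kind goes back to [4]. The proof is a crude form of the covering recursion that [3] uses for $(\mathbb R^3,l_1)$.

**Lemma 6.** *Let $\rho=4\cdot5^d+4$. A robot at $x$ can wake any finite set of robots in $B(x,r)$ in time $\rho r$, with no robot leaving $B(x,r)$.*

*Proof.* By comparing volumes, $B(x,r)$ is covered by at most $5^d$ balls of radius $r/2$ centered in it. Wake $5^d$ robots one after another, or all of them if there are fewer. Assign each remaining sleeper to a small ball containing it, send one awake robot to each center, and recurse. The total time is at most $(2\cdot5^d+2)r(1+\frac12+\cdots)=\rho r$. Replacing each route between consecutive wake-ups by a segment keeps all robots in $B(x,r)$. ∎

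### 3.1 Team-Strategy

The strategy of [5] wakes a dense cone and then sends one robot to each of the other cones. We also recruit first and distribute afterwards, but we do so at every scale. Only robots at distance almost $2$ from the recruiting point are urgent. The others can wait for later teams, whose members cover larger regions.

Fix $0<t\le1$. Put $K=6(\rho+1)$ and $s_j=2^jt$. Let $J$ be the least $j\ge0$ with $Ks_j\ge2$, and note that $s_J\le1$. For a position $x$ and $0\le j\le J$, define:

- $m_j(x)$, the number of asleep robots in $B(x,s_j)$;
- $F_j(x)$, the set of asleep robots at distance at least $2-Ks_j$ from $x$, with $F_{-1}(x)=\emptyset$;
- $N_j(x)$, a maximal $s_j$-separated subset of the positions of $F_j(x)$.

All three refer to the initial instance. A robot at $x$ is *good* if
$$m_j(x)\ge(j+1)(j+2)\,|N_j(x)|\qquad\text{for all }0\le j\le J.\tag{1}$$

Given a good robot at $x$, the Team-Strategy proceeds as follows.

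- The robot $p_0$ moves to $x$ and runs stages $0,1,\dots,J$.
- In stage $j$, it uses Lemma 6 to wake the robots of $B(x,s_j)$ that are still asleep. These robots and $p_0$ then gather at $x$.
- Each robot of $F_j(x)\setminus F_{j-1}(x)$ outside $B(x,s_J)$ is assigned to a point $y\in N_j(x)$ within distance $s_j$ of it.
- At the end of stage $j$, a team leaves $x$. It has one robot, other than $p_0$, for each $y$ that received an assignment. That robot moves to $y$ and wakes the assigned robots by Lemma 6.

**Lemma 7.** *If there is a good robot, then the makespan is at most $3+Kt/2$.*

*Proof.* There are always enough robots for the teams, since by (1),
$$\sum_{i\le j}|N_i(x)|\le m_j(x)\sum_{i\ge0}\frac1{(i+1)(i+2)}=m_j(x).$$
Every robot is woken, because $F_J(x)$ contains all the asleep robots.

Stage $j$ ends by time $1+(\rho+1)(s_0+\dots+s_j)\le1+Ks_j/3$. Either $J=0$ or $Ks_J<4$, so all stages end within the claimed time.

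Team $0$ finishes by time $1+Kt/3+2+\rho t\le3+Kt/2$.

For $j\ge1$, a point $y$ that received an assignment is within $s_j$ of a robot outside $F_{j-1}(x)$. Hence $\|x-y\|\le2-Ks_j/2+s_j$, and team $j$ finishes by time
$$1+Ks_j/3+(2-Ks_j/2+s_j)+\rho s_j=3.\qquad∎$$

**Lemma 8.** *At most $C_1\Phi(t)$ robots are not good, where $C_1=16(4K+4)^{2d}$.*

*Proof.* Fix $j$ and write $s=s_j$. Let $Q$ be a maximal $s$-separated subset of the positions of the robots that violate (1) at $j$. The number of these robots is at most
$$\sum_{x\in Q}m_j(x)\le(j+1)(j+2)\sum_{x\in Q}|N_j(x)|.$$

For $x\in B$, the ball $B_x=(1-s/4)x+(s/4)B$ lies in $B\cap B(x,s/2)$. So the products $B_x\times B_y$, for $x\in Q$ and $y\in N_j(x)$, are disjoint subsets of $B\times B$. Each has probability $(s/4)^{2d}$ and consists of pairs at distance at least $2-(K+1)s$. Therefore, using Lemma 5 in the last step,
$$\sum_{x\in Q}|N_j(x)|\le(4/s)^{2d}P((K+1)s)=(4K+4)^{2d}\,\Phi((K+1)s)\le(4K+4)^{2d}\,2^{-j}\Phi(t).$$
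Now sum over $j$, using $\sum_{j\ge0}(j+1)(j+2)2^{-j}=16$. ∎

Take $t=2C_1t_n$. By Lemma 5, $t\le1$ for $n\ge n_0(d)$, and $C_1\Phi(t)\le n/2$. So every instance has a good robot, and $\gamma_n\le3+KC_1t_n$. This is the upper bound of Theorem 1.

### 3.2 Hard instances on the boundary

Spreading robots over all of $S$ can make an instance easy. On a square, for example, a robot going from the bottom side to the top side may recruit on a third side at no cost. To rule this out, we use two opposite parts of $S$ on which the supporting functionals vary little.

Let $0<s<1/6$. Let $\mathcal F$ be a set of linear functionals of dual norm $1$ that has diameter at most $1/2$ in the dual norm. Let $Q,Q'\subseteq S$ be nonempty and $26s$-separated. Define a bipartite graph $G(Q,Q',\mathcal F)$ on disjoint copies of $Q$ and $Q'$. It joins $x\in Q$ to $y\in Q'$ when some $f\in\mathcal F$ has $f(x),f(y)\ge1-3s$.

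**Lemma 9.** *Suppose that integers $m(v)$ satisfy $1\le m(v)\le\deg(v)-2$ at every vertex $v$ of this graph. Put $m(x)$ robots at each $x\in Q$, and $m(y)$ robots at $-y$ for each $y\in Q'$. Then the makespan is at least $3+s$.*

*Proof.* Every vertex $z$ has a neighbor, so some $f_z\in\mathcal F$ has $f_z(z)\ge1-3s$. Every $f\in\mathcal F$ is therefore positive on all vertices, and so $Q$ and $-Q'$ are disjoint. Moreover, if $f\in\mathcal F$, $v\in S$ and $f(v)\ge1-3s$, then every vertex $z$ satisfies
$$f(z)=f(v)+f_z(z-v)+(f-f_z)(z-v)\ge1-6s-\tfrac12\|z-v\|.\tag{2}$$

Suppose that a wake-up tree has depth less than $3+s$. By symmetry, assume that the first robot woken, $p_1$, is at $x\in Q$. It is woken at time $1$.

Let $y$ be a neighbor of $x$, with witness $f$, and follow the tree path from $p_1$ to a robot at $-y$. Its first edge out of $Q$ goes from some $z\in Q$ to some $-z'\in-Q'$. Let $L_1$ and $L_2$ be the lengths of the path before and after this edge. Then $\|z-x\|\le L_1$ and $\|z'-y\|\le L_2$. By (2), the edge has length
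$$\|z+z'\|\ge f(z)+f(z')\ge2-12s-\tfrac12(L_1+L_2).$$
So the robot at $-y$ is woken no earlier than $3-12s+\frac12(L_1+L_2)$, which forces $L_1+L_2<26s$. By separation, all nodes before the edge are at $x$, and $z'=y$.

Thus each neighbor of $x$ needs its own edge out of the set of robots woken at time $1$. This set is connected and has at most $m(x)$ nodes. Hence $\deg(x)\le m(x)+1$, a contradiction. ∎

**Lemma 10.** *Let $c_2=(4\cdot9\cdot53^2)^{-d}$. There is a constant $C_2$ such that $\beta_n\ge3+s$ whenever $0<s<1/6$ and $C_2s^{1-d}\le n\le c_2\Phi(s)$.*

*Proof.* Let $N$ be a maximal $s$-separated subset of $S$. The balls of radius $s/2$ about its points are disjoint and lie in the shell $1-s/2\le\|x\|\le1+s/2$. So $|N|=O(s^{1-d})$, and we choose $C_2$ so that $n\ge12|N|$.

Call $(x,y)\in N^2$ *aligned* if some $f$ of dual norm $1$ has $f(x),f(y)\ge1-3s$. If $\|X+Y\|\ge2-s$, then some $f$ of dual norm $1$ has $f(X),f(Y)\ge1-s$. In that case $X$ and $Y$ are within $2s$ of points $x,y\in N$, and $(x,y)$ is aligned. So there are at least $P(s)/(2s)^{2d}=4^{-d}\Phi(s)$ aligned pairs.

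By comparing volumes, each point of $N$ has at most $53^d$ points of $N$ within distance $26s$, itself included. Greedy coloring splits $N$ into at most $53^d$ classes that are $26s$-separated. Similarly, the dual unit sphere splits into at most $9^d$ sets of diameter at most $1/2$. By pigeonhole, there are classes $Q,Q'$ and one such set $\mathcal F$ for which $G(Q,Q',\mathcal F)$ has at least $c_2\Phi(s)\ge n$ edges.

Repeatedly delete vertices of degree at most $2$. This removes at most $4|N|$ edges. The remaining induced graph is nonempty, has minimum degree at least $3$, and has at most $2|N|\le n$ vertices. It satisfies
$$\sum_v(\deg(v)-2)\ge2(n-4|N|)-4|N|\ge n.$$
So we can choose $1\le m(v)\le\deg(v)-2$ with $\sum_vm(v)=n$, and Lemma 9 applies. ∎

Take $s=c_2t_n$. By Lemma 5, $c_2\Phi(s)\ge n$ and $s^{1-d}=O(n^{2/3})$. For $n\ge n_0(d)$, Lemma 10 gives $\beta_n\ge3+c_2t_n$. This completes the proof of Theorem 1.

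## 4 FTP in $(\mathbb R^d,l_p)$ and in balls with a flat face

Constants may now depend on the norm, and $\asymp$ denotes equality up to constant factors. Put
$$M(t)=(\sigma\times\sigma)\{(u,v):\|u+v\|\ge2-t\}.$$
For $0<t\le1$ we have
$$(t/4)^2M(t/2)\le P(t)\le(dt)^2M(3t).\tag{3}$$
For the left inequality, require $\|X\|,\|Y\|\ge1-t/4$. For the right one, recall that $\|X+Y\|\ge2-t$ forces $\|X\|,\|Y\|\ge1-t$. Both then follow from the triangle inequality and the independence of norm and direction.

### 4.1 Flat faces

As $t\to0$, $M(t)$ decreases to $M(0)$. A norm is differentiable almost everywhere, so $\sigma$-almost every $u$ has a unique supporting functional $f_u$. For such $u$ and any $v\in S$, we have $\|u+v\|=2$ exactly when $f_u(v)=1$. These points $v$ form a face of $B$, and a face has positive $\sigma$-measure exactly when its dimension is $d-1$.

Hence $M(0)>0$ exactly when $B$ has a face of dimension $d-1$. By (3), $\Phi(t)\asymp t^{-2(d-1)}$ in that case, and $\Phi(t)=o(t^{-2(d-1)})$ otherwise. With Theorem 1 and Lemma 5, this proves Theorem 2(a) and the cases $p=1,\infty$ of Theorem 2(b).

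### 4.2 The case $1<p<\infty$

Define $I(t)=\sqrt t$ for $p<4$, $\ I(t)=\sqrt t\log(1/t)$ for $p=4$, and $I(t)=t^{2/p}$ for $p>4$.

**Lemma 11.** *For the $l_p$ norm with $1<p<\infty$, $M(t)\asymp I(t)^{d-1}$ as $t\to0$.*

*Proof.* For $(a,b)\neq(0,0)$,
$$D(a,b):=\frac{|a|^p+|b|^p}2-\Big|\frac{a+b}2\Big|^p\asymp(a-b)^2(|a|+|b|)^{p-2}.\tag{4}$$
By homogeneity, it suffices to check this on $|a|+|b|=1$. There both sides are continuous and positive for $a\ne b$, and Taylor's formula applies near $a=b=\pm\frac12$.

For $u,v\in S$ we have $\sum_iD(u_i,v_i)=1-\|(u+v)/2\|^p\asymp2-\|u+v\|$. Multiplying $t$ by a constant does not change the order of $I(t)$. So it suffices to estimate the measure of the pairs with $D(u_i,v_i)\le t$ for all $i$.

We first treat one coordinate. Fix $0<r\le1$ and put $\xi=a+b$, $\zeta=a-b$, so that $|a|+|b|=\max(|\xi|,|\zeta|)$. Split according to whether $|\zeta|\ge|\xi|$. By (4), the area of $\{(a,b)\in[-r,r]^2:D(a,b)\le t\}$ has order
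$$t^{2/p}+\int_0^1\min\big(\xi,\sqrt t\,\xi^{1-p/2}\big)\,d\xi\ \asymp\ t^{2/p}+\sqrt t\int_{t^{1/p}}^1\xi^{1-p/2}\,d\xi\ \asymp\ I(t).$$

For the upper bound we may assume $u_d\ge d^{-1/p}$, at the cost of a factor $2d$. For small $t$, (4) then forces $v_d\ge d^{-1/p}/2$. On this part of $S$, the density of $\sigma$ in the first $d-1$ coordinates lies between two positive constants. So the measure is $O(I(t)^{d-1})$.

For the lower bound, fix $r$ with $(d-1)r^p\le1/2$. For $i<d$, choose $u_i,v_i\in[-r,r]$ with $D(u_i,v_i)\le t$. Complete these to $u,v\in S$ with $u_d,v_d\ge2^{-1/p}$. Such pairs have measure $\Omega(I(t)^{d-1})$. Since $p-1\ge(p-2)/2$, (4) gives
$$|u_d-v_d|=O\Big(\sum_{i<d}|u_i-v_i|\,(|u_i|+|v_i|)^{p-1}\Big)=O(\sqrt t).$$
So $D(u_d,v_d)=O(t)$ as well. ∎

By (3) and Lemma 11, $\Phi(t)\asymp(I(t)/t^2)^{d-1}$. Thus $I(t_n)/t_n^2\asymp k$. Solving for $t_n$ and applying Theorem 1 gives the remaining entries of Theorem 2(b).

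## 5 Makespan for robots on the boundary of the unit $l_2$-disk

Throughout this section, $h=2\pi/n$ and $\varepsilon=h^{1/3}$. We rotate the circle so that the first robot woken, $p_1$, is at angle $0$. The point at angle $\pi+2\varepsilon v$ near $-p_1$ is said to have *coordinate* $v$.

### 5.1 Long edges and Airy weights

We first show that a robot near $-p_1$ must be reached through a single long edge.

**Lemma 12.** *Fix $T,W>0$, let $\varepsilon$ be small, and let all asleep robots lie on the unit circle. Suppose that a robot $y$ with coordinate $v\in[-W,W]$ is woken by time $3+T\varepsilon^2$. Let $(z,z')$ be the first edge on the tree path from $p_1$ to $y$ with $\|z'-p_1\|>1$. Let $z$ be woken at time $1+s\varepsilon^2$. Then $z'$ has coordinate $v'=v+O(\varepsilon)$, and*
$$s+\|z'-y\|/\varepsilon^2\le T+v'^2+O(\varepsilon).$$
*The implied constants depend only on $T$ and $W$.*

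We call $(z,z')$ the *long edge* of $y$.

*Proof.* For a node $q$ of the path, put $a=\|q-p_1\|$ and $b=\|q+p_1\|$. Since $a^2+b^2=4$, we have $a+b\ge2+\frac12\min(a,b)$. On the other hand, $a+b\le2+T\varepsilon^2+2W\varepsilon$. So every node of the path is within $O(\varepsilon)$ of $p_1$ or of $-p_1$.

In particular, $z$ is at an angle $\varphi=O(\varepsilon)$, and $v'=O(1)$. The long edge has length $2\cos(\varepsilon v'-\varphi/2)\ge2-(\varepsilon v'-\varphi/2)^2$. Hence
$$s\varepsilon^2+\|z'-y\|\le T\varepsilon^2+(\varepsilon v'-\varphi/2)^2.$$
The right side is $O(\varepsilon^2)$, and $\|z-p_1\|\le s\varepsilon^2$. So $\varphi=O(\varepsilon^2)$ and $v'-v=O(\varepsilon)$. Substituting $\varphi=O(\varepsilon^2)$ back into the inequality finishes the proof. ∎

We use the following standard facts [10]. The Airy function satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, and it is positive and decreasing on $[-\alpha,\infty)$. As $x\to\infty$, both $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than exponentially, and $-\mathrm{Ai}'/\mathrm{Ai}\to\infty$. For $s\ge0$, define
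$$A(s)=\mathrm{Ai}(s-\alpha),\qquad w(s)=-\frac{A'(s)}{A(s)},\qquad H(s)=\int_s^\infty A(r)^2\,dr.$$

**Lemma 13.** *The function $w$ is an increasing bijection of $[0,\infty)$, and*
$$w'(s)=\alpha-s+w(s)^2>0.\tag{5}$$
*Define a continuous even function $\lambda$ by $\lambda(\pm w(s))=A(s)^2$. Then $\int_{\mathbb R}\lambda=2\int_0^\infty H$, and*
$$\lambda(v)(\alpha-s+v^2)\le H(s)\qquad\text{for all }v\in\mathbb R,\ s\ge0.\tag{6}$$

*Proof.* The equation in (5) follows from $A''=(s-\alpha)A$. The function $A^2w'=(\alpha-s)A^2+A'^2$ has derivative $-A^2$ and tends to $0$. Thus $A^2w'=H>0$. Also $w(0)=0$ and $w(s)\to\infty$. The substitution $v=w(s)$ now gives the integral identity.

The function $H$ is convex, since $H'=-A^2$ is increasing. For $v=\pm w(r)$, the left side of (6) equals
$$A(r)^2\big(w'(r)+r-s\big)=H(r)+H'(r)(s-r)\le H(s).\qquad∎$$

### 5.2 Our strategy for equally spaced robots

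Fix $\delta>0$ and put $T=\alpha+\delta$. Let $g(\theta)=2-2\cos(\theta/2)$, which is increasing and convex on $[0,\pi]$.

At time $1$ there are two awake robots at angle $0$. One takes the robots with angles in $(0,\pi]$, and the other takes those with angles in $(-\pi,0)$. We describe the work of the first, which we call the runner. The second acts symmetrically.

- The runner visits the robots $q_1,q_2,\dots$ at angles $h,2h,\dots$. It reaches $q_k$ by time $1+kh$.
- Each $q_k$ receives a block of consecutive robots, starting from the far end. Let $\pi-\theta_k$ be the largest angle of a robot that is not in an earlier block. Define the slack $\tau_k=T\varepsilon^2-kh+g(\theta_k)$.
- The block of $q_k$ consists of $2\lfloor\tau_k/h\rfloor+1$ robots, taken from angle $\pi-\theta_k$ downwards. It is cut short if it would reach $q_k$. The process stops as soon as every robot has been visited or lies in a block.
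- The robot $q_k$ goes straight to a middle robot of its block. The two then sweep the block in opposite directions.

The straight move of $q_k$ has length at most $2-g(\theta_k)$. If $\tau_k\ge0$, its block is therefore awake by time
$$1+kh+2-g(\theta_k)+\tau_k=3+T\varepsilon^2.$$
Moreover, if the process continues, then
$$\theta_{k+1}\ge\theta_k+2\tau_k-h.\tag{7}$$
We show that $\tau_k\ge\delta\varepsilon^2/2$ throughout the process when $n$ is large.

Fix $s_*$ with $w(s_*)\ge2\pi/\delta$, and put $r_k=(k-1)\varepsilon$. While $r_k\le s_*+1$, we prove by induction that $\theta_k\ge2\varepsilon w(r_k)$. This holds for $k=1$. If it holds for $k$, then $g(\theta)=\theta^2/4+O(\theta^4)$ and (5) give
$$\tau_k\ge\varepsilon^2\big(w'(r_k)+\delta\big)-O(\varepsilon^3)\ge\delta\varepsilon^2/2.$$
By (7) and Taylor's formula,
$$\theta_{k+1}\ge2\varepsilon w(r_k)+2\varepsilon^2\big(w'(r_k)+\delta\big)-O(\varepsilon^3)\ge2\varepsilon w(r_{k+1}).$$
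The error terms are uniform, because $r_k$ stays in a fixed bounded interval.

From the first $k$ with $r_k\ge s_*$ onwards, we have $\theta_k\ge4\pi\varepsilon/\delta$. So $g'(\theta_k)=\sin(\theta_k/2)\ge4\varepsilon/\delta$. If $\tau_k\ge\delta\varepsilon^2/2$, then convexity and (7) give
$$\tau_{k+1}-\tau_k\ge g'(\theta_k)(2\tau_k-h)-h\ge\frac{4\varepsilon}{\delta}(\delta\varepsilon^2-\varepsilon^3)-\varepsilon^3\ge0.$$
So the slack never decreases again. This proves the upper bound of Theorem 3.

### 5.3 The strategy is asymptotically optimal

Fix $0<\delta<\alpha$ and put $T=\alpha-\delta$. By Lemma 13, we can fix $W$ with
$$\int_{-W}^W\lambda>2\int_\delta^\infty H.\tag{8}$$
Suppose that for arbitrarily large $n$, the equally spaced instance has a wake-up tree of depth at most $3+T\varepsilon^2$.

Call a robot a *target* if its coordinate $v$ lies in $[-W,W]$, and give it weight $\lambda(v)$. Consecutive coordinates differ by $\varepsilon^2/2$. So the total weight of the targets is
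$$\frac2{\varepsilon^2}\Big(\int_{-W}^W\lambda+o(1)\Big).\tag{9}$$

Let $e_1,\dots,e_m$ be the distinct long edges of the targets. Let the tail of $e_i$ be woken at time $1+s_i\varepsilon^2$, where $s_1\le\dots\le s_m$, and let its head have coordinate $v_i$. By Lemma 12, all $s_i$ and $v_i$ are $O(1)$.

The robots woken by time $1+s_i\varepsilon^2$ form a connected set in the tree and lie within distance $s_i\varepsilon^2$ of $p_1$. So there are at most $2s_i/\varepsilon+O(1)$ of them. The edges $e_1,\dots,e_i$ all lead out of this set. Hence
$$s_i\ge i\varepsilon/2-O(\varepsilon)\qquad\text{and}\qquad m=O(1/\varepsilon).$$

By Lemma 12, at most $\frac2\varepsilon\big(T-s_i+v_i^2+O(\varepsilon)\big)$ targets have $e_i$ as their long edge. Each has weight $\lambda(v_i)+o(1)$, uniformly in $i$. By (6), and because $H$ is decreasing and Lipschitz, their total weight is at most
$$\frac2\varepsilon\big(H(s_i+\delta)+o(1)\big)\le\frac2\varepsilon\big(H(i\varepsilon/2+\delta)+o(1)\big).$$
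Summing over $i$ bounds the weight of all targets by $\frac2{\varepsilon^2}\big(2\int_\delta^\infty H+o(1)\big)$. This contradicts (8) and (9), and completes the proof of Theorem 3.

### 5.4 Examples that are worse than equal spacing

Fix $0<T<3\cdot4^{-2/3}$ and put $L=4T/3$. The upper bound on $T$ is equivalent to $L^2/4<\sqrt{T/3}$. Choose $W$ strictly between these two numbers. Then
$$T+W^2<L\qquad\text{and}\qquad 4W/L>L.$$

Take $\lfloor2\pi/(L\varepsilon^2)\rfloor$ equally spaced sites on the circle, and divide the $n$ robots among them as evenly as possible. Each site holds $(L+o(1))/\varepsilon$ robots. Distinct sites are at distance at least $(L-o(1))\varepsilon^2$.

Suppose that a wake-up tree has depth at most $3+T\varepsilon^2$. There are $(4W/L+o(1))/\varepsilon$ sites with coordinate in $[-W,W]$. For a robot $y$ at such a site, Lemma 12 gives
$$s\varepsilon^2+\|z'-y\|\le\big(T+W^2+O(\varepsilon)\big)\varepsilon^2.$$
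For large $n$, this is less than the distance between any two sites. So $s=0$, and $z'$ is at the site of $y$.

Each of these sites therefore needs its own edge out of the set of robots woken at time $1$. That set is connected and lies at a single site, so at most $(L+o(1))/\varepsilon$ edges lead out of it. Since $4W/L>L$, this is impossible for large $n$. Thus $\beta_n(\mathbb R^2,l_2)>3+T(2\pi/n)^{2/3}$ for all large $n$, which proves Theorem 4.

## References

[1] Z. Abel, H. A. Akitaya, J. Yu. Freeze tag awakening in 2D is NP-hard. *Fall Workshop on Computational Geometry*, 2017.

[2] S. Alipour, A. Ahadi, K. Baghestani. Improved wake-up time for Euclidean Freeze-Tag Problem. arXiv:2507.16269, 2025.

[3] S. Alipour, K. Baghestani, M. Mirzaei, S. Sahraei. Geometric Freeze-Tag Problem. *AAMAS*, 2025. arXiv:2412.19706.

[4] E. M. Arkin, M. A. Bender, S. P. Fekete, J. S. B. Mitchell, M. Skutella. The Freeze-Tag Problem: how to wake up a swarm of robots. *Algorithmica* 46:193–221, 2006.

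[5] N. Bonichon, A. Casteigts, C. Gavoille, N. Hanusse. Freeze-Tag in $L_1$ has wake-up time five with linear complexity. *DISC*, 2024. arXiv:2402.03258.

[6] N. Bonichon, C. Gavoille, N. Hanusse, G. Le Bouder, T. Marcé, N. Morawietz. Freeze-Tag with Return. *MFCS*, 2026. arXiv:2606.21985.

[7] N. Bonichon, C. Gavoille, N. Hanusse, S. Odak. Euclidean Freeze-Tag Problem on the plane. *CCCG*, 2024.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10:227–236, 1974.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 187–204, 1948.

[10] *NIST Digital Library of Mathematical Functions*, Chapter 9: Airy and Related Functions.
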